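# Which Oracle Inequalities Are Attainable?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a mean vector $g\in\mathbb R^n$ under squared loss and iid Gaussian noise of known variance. The theory of model averaging supplies many functions $B$ for which some estimator has risk at most $B(g)$ at every $g$. We characterize all such functions, on an arbitrary parameter set, up to a universal factor in the noise variance and with no change to $B$. Every attainable $B$ satisfies an explicit quadratic inequality involving only Euclidean distances. Conversely, every $B$ that satisfies this inequality is attainable once the variance is divided by a universal constant, and the excess of the loss over $B$ can be given an exponential tail. The main step is a boosting theorem: if from every fixed initial guess one can close a fraction $\gamma$ of the gap to $B$, then $O(1/\gamma)$ times as much data closes the whole gap. This order is optimal. The estimators come from a minimax argument, and we make no claim of computational efficiency.

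## 1 Introduction

A theorem on model averaging usually names a function of the unknown mean and exhibits an estimator whose error is bounded by that function. This paper asks which functions can appear in such a theorem.

We work in the fixed design setting and observe
$$y=g+\xi,\qquad \xi\sim N(0,\sigma^2I_n),$$
where $\sigma^2$ is known and $g$ belongs to a nonempty set $\Theta\subseteq\mathbb R^n$. The norm is Euclidean, and we do not divide the loss by $n$. A *benchmark* is any function $B:\Theta\to\mathbb R$. It is *attainable at variance $\sigma^2$* if some measurable $\hat f:\mathbb R^n\to\mathbb R^n$ satisfies
$$\mathbb E_g\|\hat f(y)-g\|^2\le B(g)\qquad\text{for all }g\in\Theta .$$
Dividing the variance by $C$ amounts to repeating each measurement $C$ times.

The basic example has $\Theta=\mathbb R^n$, models $f_1,\dots,f_M$, and a prior $q$:
$$B(g)=\min_j\left\{\|f_j-g\|^2+c\,\sigma^2\ln(1/q_j)\right\}.\tag{1}$$
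Exponential weighting attains (1) with $c=4$ [15]. Following the star algorithm of [1], Dai and Zhang [11] showed that greedy model averaging (GMA) gives a bound of this form with large probability. Q-aggregation does the same [10]. Later work covers affine estimators in place of fixed models [3, 20], and replaces $\ln(1/q_j)$ by a localized complexity [18], building on [7]. Each of these results shows that a particular family of benchmarks is attainable.

Less is known in the opposite direction. The optimal rates of aggregation [22] concern the worst collection of $M$ models. When $B$ is constant, metric entropy determines its best value up to a multiplicative factor, under conditions such as convexity of $\Theta$ [19, 23]. Estimators based on tests give bounds resembling (1), again up to a factor [4]. Such a factor is costly for mis-specified models, because $\|f_j-g\|^2$ may be far larger than the remainder. For logarithmic loss, the regret against an arbitrary set of Gaussian means is characterized in [17]. For non-constant benchmarks, the constrained risk inequality [6] and the second moment method [13] give necessary conditions. Decision theory gives an exact condition, namely that $B$ dominates the Bayes risk on average under every prior, but checking it means solving every Bayesian version of the problem.

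We give an explicit condition that is necessary for attainability, and sufficient after a universal change of variance. It requires no regularity of $B$ or $\Theta$. The benchmark is neither multiplied by a constant nor increased by one, so the result applies equally to sharp oracle inequalities, adaptation over families of sets, and superefficiency. To our knowledge, no such characterization was available. The proof rests on a general version of the idea behind GMA: a guarantee for one greedy step, valid from every starting point, already implies the full oracle inequality.

## 2 Greedy Steps and the Kernel Inequality

Let $0<\gamma\le1$. We say that $B$ *admits a $\gamma$-step at variance $\sigma^2$* if, for every deterministic $a\in\mathbb R^n$, there is an estimator $h_a$ with
$$\mathbb E_g\|h_a(y)-g\|^2-B(g)\le(1-\gamma)\left(\|a-g\|^2-B(g)\right)\qquad\text{for all }g\in\Theta.\tag{2}$$
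The estimators for different $a$ need not be related in any way.

Running $L$ steps on fresh samples multiplies the bound on the initial gap by $(1-\gamma)^L$. For $\gamma<1$ this never reaches zero, and it gives no uniform bound when the initial gap is unbounded over $\Theta$. Nor can one simply reuse the sample, since (2) says nothing about a starting point that depends on $y$. Our first result removes both obstacles. It plays the role that weak-to-strong learning plays in classification [14, 21].

**Theorem 1** *If $B$ admits a $\gamma$-step at variance $\sigma^2$, then $B$ is attainable at variance $\gamma\sigma^2/800$. Conversely, for every $n$ and $\gamma$, some benchmark on $\mathbb R^n$ admits a $\gamma$-step at variance $\sigma^2$ and is not attainable at any variance larger than $\gamma\sigma^2$.*

Theorem 1 reduces attainability to a separate question at each center $a$. That question has the following explicit answer.

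**Theorem 2** *Let $C=26000$. For every $n$, every $\Theta\subseteq\mathbb R^n$, every $B:\Theta\to\mathbb R$ and every $\sigma>0$, each of the following statements implies the next.*

*(i) $B$ is attainable at variance $\sigma^2$.*

*(ii) For every $a\in\mathbb R^n$ there is a probability density $Q_a$ such that*
$$2\sigma^2\,\mathrm{KL}\left(N(g,\tfrac{\sigma^2}{2}I)\,\big\|\,Q_a\right)\le B(g)+\|g-a\|^2\qquad\text{for all }g\in\Theta.$$

*(iii) For every $a\in\mathbb R^n$, all finite collections $g_i\in\Theta$ and all $c_i\ge0$,*
$$\left(\sum_ic_i\exp\left(-\frac{B(g_i)+3\|g_i-a\|^2}{4\sigma^2}\right)\right)^2\le\sum_{i,j}c_ic_j\exp\left(-\frac{\|g_i-g_j\|^2}{\sigma^2}\right).\tag{3}$$

*(iv) At variance $\sigma^2/C$ there is an estimator with*
$$\mathbb E_g\exp\left(\frac{\|\hat f-g\|^2-B(g)}{\sigma^2}\right)\le1\qquad\text{for all }g\in\Theta.$$

By Jensen's inequality, (iv) implies (i) at variance $\sigma^2/C$. The four statements are therefore equivalent up to a universal factor in the sample size. The estimator in (iv) also satisfies
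$$\|\hat f-g\|^2\le B(g)+\sigma^2\ln(1/\delta)$$
with probability at least $1-\delta$, and it does not depend on $\delta$.

We call (3) the *kernel inequality*. It does for a general benchmark what the condition $\sum_jq_j\le1$ does for (1). Statement (ii) shows that every oracle inequality can be certified by code lengths, provided that we may use a different code at each center.

Adding a constant to $B$ only rescales the left side of (3). This gives a formula for the regret against any benchmark. Let
$$\mathrm{Reg}(B,\sigma^2)=\inf_{\hat f}\sup_{g\in\Theta}\left\{\mathbb E_g\|\hat f-g\|^2-B(g)\right\}.$$
Let $\Gamma(B,\sigma^2)$ be $2\sigma^2$ times the logarithm of the supremum of the ratio of the left side of (3) to its right side. The supremum is over $a$, the $g_i$, and nonzero $c\ge0$.

**Theorem 3** *For every benchmark, $\mathrm{Reg}(B,\sigma^2/C)\le\Gamma(B,\sigma^2)\le\mathrm{Reg}(B,\sigma^2)$.*

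The proof of Theorem 1 uses Algorithm 1, which averages over lines through a set of centers. Its last step is the exponentiated least squares rule of [9], a form of Q-aggregation.

> **Algorithm 1: Line Averaging**
>
> **input:** independent observations $y'\sim N(g,I/\lambda)$ and $y\sim N(g,I/(32\lambda))$
>
> **parameters:** a finitely supported prior $\nu$ on centers $a$, and for each center a unit vector $e_a(y')$
>
> 1. Given $y'$, let $\mu$ be the law of $a+\theta e_a(y')$, where $a\sim\nu$ and $\theta\sim N(0,1/(8\lambda))$ are independent.
> 2. Return $\hat f=\operatorname{argmin}_x\int\exp\left(-4\lambda\|f-y\|^2+\lambda\|f-x\|^2\right)d\mu(f)$.

By the minimax theorem, it suffices to treat one prior on $g$ at a time. We write this prior as a mixture of sub-Gaussian components, whose means serve as the centers. Within such a component, the gain from estimation grows at least linearly with the amount of data, up to a constant and over the range that we need. Hence $O(1/\gamma)$ times as much data turns a $\gamma$-step into a full step. Algorithm 1 then collects two thirds of this gain without knowing the component, and pays no term for the entropy of $\nu$.

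## 3 Illustration of Theorem 1

The second stage of GMA [11], started from a fixed $a$, returns $h_a=(a+f_{\hat k})/2$ with
$$\hat k=\operatorname*{argmin}_j\left\{\left\|\frac{a+f_j}2-y\right\|^2+\frac{\|f_j-a\|^2}{20}+10\sigma^2\ln\frac1{q_j}\right\}.$$
Put $X_j=\langle\xi,f_j-a\rangle-\|f_j-a\|^2/20-10\sigma^2\ln(1/q_j)$. Then $\mathbb E\sum_je^{X_j/(10\sigma^2)}=1$, so $\mathbb E\max_jX_j\le0$. Comparing $\hat k$ with a fixed $k$ gives
$$\mathbb E\|h_a-g\|^2\le\tfrac12\|a-g\|^2+\tfrac12\|f_k-g\|^2+10\sigma^2\ln(1/q_k).$$
This is a $\frac12$-step for (1) with $c=20$. In [11], the sample can be reused across stages because one union bound over the fixed models controls them all. Theorem 1 needs no such structure.

The lines in Algorithm 1 are essential to our argument. Define the Gibbs weights
$$\nu_g(a)=\frac{\nu(a)e^{-\lambda\|g-a\|^2}}{Z_\nu(g)},\qquad Z_\nu(g)=\sum_a\nu(a)e^{-\lambda\|g-a\|^2}.\tag{4}$$
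Averaging over the centers alone yields the local bound $\sum_a\nu_g(a)\|g-a\|^2$ of [18]. It is at most $\min_a\{\|g-a\|^2+\lambda^{-1}\ln(1/\nu(a))\}$, a bound of the form (1).

Now let $g\sim N(0,vI)$ with $v\le1/(4\lambda)$, and draw $a\sim\nu_g$. Gaussian integration by parts gives
$$\mathbb E\langle g,a\rangle=2\lambda v\,\mathbb E\operatorname{tr}\operatorname{Cov}(a\mid g)\le\tfrac12\mathbb E\|a\|^2 .$$
Thus the local bound averages to at least $nv$, whatever $\nu$ is. Linear shrinkage has average risk $nv-nv^2/(v+\sigma^2)$. For fixed $\lambda$, $v$ and $\sigma$, bounds based only on a prior therefore miss an attainable benchmark by an amount of order $n$.

## 4 Illustration of Theorem 2

Statement (ii) is convenient for proving that a benchmark is attainable. Fix $\beta\in[0,1]$, a countable family of models $f_j$, and remainders $r_j$. Suppose that, for every $a$,
$$\sum_jw_j(a)\le1,\qquad w_j(a)=\exp\left(-\frac{r_j+\frac{1-\beta}2\|f_j-a\|^2}{2\sigma^2}\right).\tag{5}$$
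Let $Q_a$ be the mixture, with weights proportional to $w_j(a)$, of the laws
$$N\left(a+\tfrac{1-\beta}2(f_j-a),\ \tfrac{(1+\beta)\sigma^2}2I\right).$$
Bounding the mixture below by one component verifies (ii) for
$$B(g)=\inf_j\left\{\frac{1-\beta}{1+\beta}\|f_j-g\|^2+r_j\right\}+n\sigma^2\left(\ln(1+\beta)-\frac\beta{1+\beta}\right).$$

For $\beta=0$ this has the form (1), with a prior that only needs to be summable locally. For $\beta>0$ the leading constant is smaller than one. For $\beta=1$, a single model and $r_1=0$, the benchmark is the constant $(\ln2-\frac12)n\sigma^2<n\sigma^2/5$. The minimax risk on $\mathbb R^n$ is $n$ times the variance, so Theorem 2 would be false with $C\le5$.

Statement (iii) is convenient for lower bounds. Suppose that $\min_{j\le M}\{\|f_j-g\|^2+r_j\}$ is attainable on $\mathbb R^n$ at variance $\sigma^2$, and put
$$\Lambda=\max_i\sum_je^{-\|f_i-f_j\|^2/\sigma^2}.$$
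In (3) take $g_i=f_i$ and $c_i=\exp(-(r_i+3\|f_i-a\|^2)/(4\sigma^2))$. The left side is at least $(\sum_ic_i^2)^2$, and the right side is at most $\Lambda\sum_ic_i^2$. Hence
$$\sum_j\exp\left(-\frac{r_j+3\|f_j-a\|^2}{2\sigma^2}\right)\le\Lambda\qquad\text{for every }a.$$
When the models are well separated, $\Lambda$ is close to one. In that case every possible sequence of remainders comes from a locally summable prior, as in (5).

## 5 Conclusion

For Gaussian mean estimation with squared loss, the kernel inequality describes all attainable risk bounds, up to a universal factor in the sample size. The underlying reason is that a guarantee for one greedy step from every fixed center implies the full guarantee.

We have not optimized the constants. The final estimator is not explicit, and it need not lie in the convex hull of a given collection of models. It remains open whether it can be computed efficiently from the steps $h_a$.

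## A Proofs

An observation of *precision* $t$ is $y_t\sim N(g,I/t)$. By adding and subtracting independent Gaussian noise, an observation of precision $t_1+t_2$ can be split into independent observations of precisions $t_1$ and $t_2$. Conversely, their weighted average is sufficient. Our criteria are convex in the estimate, so auxiliary randomness can always be averaged out.

For a finitely supported prior $\pi$ with mean $\bar g$, write
$$\pi B=\sum_g\pi(g)B(g),\qquad V_\pi=\mathbb E\|g-\bar g\|^2,\qquad F_\pi(t)=\mathbb E\left\|\mathbb E[g\mid y_t]-\bar g\right\|^2 .$$
The Bayes risk at precision $t$ is $V_\pi-F_\pi(t)$, and $F_\pi$ is nondecreasing. We use three standard facts.

**Proposition 1**

*(a) The divergence $D_\pi(t)=\mathrm{KL}(\mathrm{law}(y_t)\,\|\,N(\bar g,I/t))$ equals $\frac12\int_0^tF_\pi(u)\,du$.*

*(b) Let $u$ and $\zeta$ be independent Gaussian vectors with the same covariance $vI$, with $\zeta$ centered. For measurable $\psi\ge0$, put $T\psi(u)=\mathbb E_\zeta\psi(u+\zeta)$. Whenever the expectations are defined,*
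$$\mathbb E\ln T\psi(u)\ge2\ln\mathbb E\sqrt{\psi(u+\zeta)},\qquad\mathbb E\frac1{T\psi(u)}\le\exp\left(-\mathbb E\ln\psi(u+\zeta)\right).$$

*(c) If $V_\pi-F_\pi(t)\le\pi B$ for every finitely supported $\pi$ on $\Theta$, then $B$ is attainable at precision $t$.*

*Proof.* Part (a) follows from $D_\pi(t)=tV_\pi/2-I(g;y_t)$ and the identity $\frac{d}{dt}I(g;y_t)=\frac12(V_\pi-F_\pi(t))$ of [12].

Borell's reverse hypercontractive inequality [5] states that the Gaussian noise operator with correlation $\rho$ satisfies $\|T_\rho\psi\|_q\ge\|\psi\|_p$ when $q<p<1$ and $\rho^2\le(1-p)/(1-q)$. Part (b) is the case $\rho^2=1/2$, with $(p,q)=(1/2,0)$ and $(p,q)=(0,-1)$.

For (c), fix a finite $S\subseteq\Theta$ and $\epsilon>0$. The vectors in $\mathbb R^S$ that dominate the risk of some estimator form a convex, upward closed set. If $B+\epsilon$ were outside this set, a separating hyperplane would give a prior with Bayes risk at least $\pi B+\epsilon$. So $B+\epsilon$ is attainable on $S$.

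Fix $g_0\in\Theta$ and work in $L^2(N(g_0,I/t);\mathbb R^n)$. Each set $\{f:\mathbb E_g\|f-g\|^2\le B(g)+\epsilon\}$ is convex. It is closed by Fatou's lemma, because the Gaussian laws are equivalent, and hence it is weakly closed. The sets with $g=g_0$ are bounded and therefore weakly compact. We have shown that finite intersections are nonempty, so the intersection over all $g$ and $\epsilon$ is nonempty. ∎

### A.1 Proof of Theorem 1

The first lemma is a version of the local bounds in [7, 18]. We need it as a ratio of partition functions, so we include a proof.

**Lemma 1** *Let $\mu$ be a probability measure on $\mathbb R^n$, let $y$ have precision $16\alpha$, and define*
$$\hat f=\operatorname*{argmin}_x\int\exp\left(-2\alpha\|f-y\|^2+\tfrac\alpha2\|f-x\|^2\right)d\mu(f).$$
*Then, with $Z(t)=\int e^{-t\|f-g\|^2}d\mu(f)$,*
$$\mathbb E_g\,e^{\alpha\|\hat f-g\|^2}\le Z(\alpha)/Z(2\alpha).$$

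*Proof.* The objective is finite, smooth, strictly convex and coercive in $x$, so $\hat f$ is well defined. Let $\rho\propto e^{-2\alpha\|f-g\|^2}\mu$, and let $\bar f$ be the mean of $\rho$. With $\xi=y-g$, put
$$\begin{aligned}\Phi_1(f)&=-2\alpha\|f-g\|^2+4\alpha\langle\xi,f-\bar f\rangle+\tfrac\alpha2\|f-\hat f\|^2,\\ \Phi_2(f)&=-\alpha\|f-g\|^2+4\alpha\langle\xi,f-\bar f\rangle-\tfrac\alpha2\|f-\bar f\|^2.\end{aligned}$$

The first order condition says that $\hat f$ is the mean of $\hat\rho\propto e^{\Phi_1}\mu$. The function $\Phi_2-\Phi_1$ is affine in $f$. Jensen's inequality under $\hat\rho$ therefore gives
$$\ln\int e^{\Phi_2}d\mu\ge\ln\int e^{\Phi_1}d\mu+\alpha\|\hat f-g\|^2-\tfrac\alpha2\|\hat f-\bar f\|^2.$$
Jensen's inequality under $\rho$ gives
$$\ln\int e^{\Phi_1}d\mu\ge\ln Z(2\alpha)+\tfrac\alpha2\|\bar f-\hat f\|^2 .$$
Adding these, we obtain $Z(2\alpha)e^{\alpha\|\hat f-g\|^2}\le\int e^{\Phi_2}d\mu$.

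The vector $\bar f$ does not depend on $\xi$, so $\mathbb Ee^{4\alpha\langle\xi,f-\bar f\rangle}=e^{\alpha\|f-\bar f\|^2/2}$. Hence $\mathbb E\int e^{\Phi_2}d\mu=Z(\alpha)$. ∎

The next lemma compares the Bayes risk with the performance of an oracle that is told a center $a$.

**Lemma 2** *Let $\pi$ and $\nu$ be finitely supported, and let $\lambda>0$. Draw $g\sim\pi$. Given $g$, independently draw $a\sim\nu_g$ as in (4) and an observation $y'$ of precision $\lambda$. Then*
$$V_\pi-F_\pi(33\lambda)\le\mathbb E\|g-a\|^2-\tfrac23\,\mathbb E\left\|\mathbb E[g\mid a,y']-a\right\|^2 .\tag{6}$$

*Proof.* For each $a$ in the support of $\nu$, let $u_a(y')=\mathbb E[g\mid a,y']-a$ and $e_a=u_a/\|u_a\|$. If $u_a=0$, let $e_a$ be a fixed unit vector. Run Algorithm 1 with these directions. It uses total precision $33\lambda$ and does not use the realized center.

Condition on $(g,y')$, and write $\ell_a=\|g-a\|^2$ and $b_a=\langle e_a,g-a\rangle$. Integrating over $\theta$ gives
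$$Z(t)=\sqrt{\frac{4\lambda}{4\lambda+t}}\ \sum_a\nu(a)\exp\left(-t\ell_a+\frac{t^2b_a^2}{4\lambda+t}\right).$$
With $U_a=\ell_a-\frac23b_a^2$, it follows that
$$Z(2\lambda)=\sqrt{\tfrac23}\,Z_\nu(g)\sum_a\nu_g(a)e^{-\lambda U_a},\qquad Z(4\lambda)=\sqrt{\tfrac12}\,Z_\nu(g)\sum_a\nu_g(a)e^{-3\lambda U_a}.$$
The factor $Z_\nu(g)$ cancels in the ratio. Two applications of Jensen's inequality yield
$$\frac{Z(2\lambda)}{Z(4\lambda)}\le\frac2{\sqrt3}\left(\sum_a\nu_g(a)e^{-\lambda U_a}\right)^{-2}\le\frac2{\sqrt3}\exp\left(2\lambda\sum_a\nu_g(a)U_a\right).$$
Lemma 1 with $\alpha=2\lambda$ now implies
$$\mathbb E\left[\|\hat f-g\|^2\mid g,y'\right]\le\sum_a\nu_g(a)U_a+\frac{\ln(2/\sqrt3)}{2\lambda}.$$
Average over $(g,y')$. Since $\mathbb E[b_a\mid a,y']=\|u_a\|$, we have $\mathbb Eb_a^2\ge\mathbb E\|u_a\|^2$. This proves (6) with the extra term $\ln(2/\sqrt3)/(2\lambda)$.

To remove that term, apply the result to $\pi^{\otimes N}$ and $\nu^{\otimes N}$ in $\mathbb R^{nN}$. The weights (4) factorize, so the $N$ blocks of $(g,a,y')$ are iid. Both sides of (6) are multiplied by $N$, while the extra term is unchanged. Divide by $N$ and let $N\to\infty$. ∎

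We choose $\nu$ by maximum likelihood. The optimality condition used below is classical in rate distortion theory [8] and in mixture estimation [16]. The idea of decomposing a measure into concentrated pieces appears, for product spaces, in [2].

**Lemma 3** *For every finitely supported $\pi$ and every $\lambda>0$, one can choose $\nu$ in Lemma 2 so that each conditional law $\pi_a$ of $g$ given $a$ satisfies*
$$\mathbb E_{\pi_a}e^{\langle z,g-a\rangle}\le e^{\|z\|^2/(4\lambda)}\qquad\text{for all }z\in\mathbb R^n.\tag{7}$$
*In particular, $\pi_a$ has mean $a$.*

*Proof.* Let $K$ be the convex hull of the support of $\pi$. As $\nu$ ranges over finitely supported priors on $K$, the vector $(Z_\nu(g))_{g\in\operatorname{supp}\pi}$ ranges over the convex hull of a compact subset of the open positive orthant. Hence some such $\nu$ maximizes $\sum_g\pi(g)\ln Z_\nu(g)$.

Differentiating toward a point mass at $x\in K$ gives
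$$H(x):=\sum_g\pi(g)\frac{e^{-\lambda\|g-x\|^2}}{Z_\nu(g)}\le1 .$$
Projecting $x$ onto $K$ cannot decrease $H$, so this holds for all $x\in\mathbb R^n$. Also $\sum_a\nu(a)H(a)=1$, so $H=1$ on the support of $\nu$. Therefore $\pi_a(g)=\pi(g)e^{-\lambda\|g-a\|^2}/Z_\nu(g)$, and
$$\mathbb E_{\pi_a}e^{2\lambda\langle x,g-a\rangle-\lambda\|x\|^2}=H(a+x)\le1 .$$
Taking $x=z/(2\lambda)$ proves (7). Expanding at $z=0$ identifies the mean. ∎

**Lemma 4** *Let $\pi$ be finitely supported and satisfy (7), with $a$ equal to its mean. Then for all $t>0$,*
$$F_\pi(2t)\ge\frac{2F_\pi(t)}{1+\sqrt{t/\lambda}}.\tag{8}$$
*Consequently, if $\lambda=2^js$ for a positive integer $j$, then $F_\pi(\lambda)\ge2^jF_\pi(s)/8$.*

*Proof.* Translate so that $a=0$, and put $F_1=F_\pi(t)$ and $F_2=F_\pi(2t)$. We may assume $F_2<2F_1$, since otherwise (8) is immediate.

Let $y,y'$ be conditionally independent observations of precision $t$. Put $m=\mathbb E[g\mid y]$, $m'=\mathbb E[g\mid y']$ and $\kappa=\mathbb E\langle m,m'\rangle$. By Cauchy–Schwarz,
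$$2F_1=\mathbb E\left\langle\mathbb E[g\mid y,y'],m+m'\right\rangle\le\sqrt{F_2(2F_1+2\kappa)}.\tag{9}$$

To bound $\kappa$, draw $\tilde g$ from the posterior given $y$, conditionally independently of $y'$. Then $\tilde g\sim\pi$ and $\kappa=\mathbb E\langle\tilde g,m'\rangle$. By (7) and the entropy inequality, any law $\rho$ with mean $x$ satisfies
$$\langle z,x\rangle\le\mathrm{KL}(\rho\|\pi)+\|z\|^2/(4\lambda).$$
The choice $z=2\lambda x$ gives $\lambda\|x\|^2\le\mathrm{KL}(\rho\|\pi)$. Apply this to the law of $\tilde g$ given $y'$, and then use data processing:
$$\kappa^2\le F_1\,\mathbb E\left\|\mathbb E[\tilde g\mid y']\right\|^2\le\frac{F_1}\lambda I(\tilde g;y')\le\frac{F_1}\lambda I(y;y').$$
By sufficiency of $(y+y')/2$ and Proposition 1(a),
$$I(y;y')=D_\pi(2t)-2D_\pi(t)\le D_\pi(2t)-D_\pi(t)\le tF_2/2\le tF_1 .$$
Thus $\kappa\le F_1\sqrt{t/\lambda}$, and (9) gives (8).

The last claim follows by iteration, because $\prod_{k\ge1}(1+2^{-k/2})<8$. Indeed, the first six factors have product below $5.74$, and the remaining product is at most $\exp(\sum_{k\ge7}2^{-k/2})<1.36$. ∎

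**Lemma 5** *Suppose that every finitely supported $\pi$ on $\Theta$ satisfies*
$$F_\pi(s)\ge\gamma(V_\pi-\pi B).\tag{10}$$
*Then $B$ is attainable at precision $800s/\gamma$.*

*Proof.* Choose $j$ with $12/\gamma\le2^j<24/\gamma$, and put $\lambda=2^js$. Given $\pi$, take $\nu$ from Lemma 3. Apply Lemma 2, then Lemma 4, and then (10) to each $\pi_a$:
$$\begin{aligned}V_\pi-F_\pi(33\lambda)&\le\mathbb E_a\left[V_{\pi_a}-\tfrac23F_{\pi_a}(\lambda)\right]\\&\le\mathbb E_a\left[V_{\pi_a}-\gamma^{-1}F_{\pi_a}(s)\right]\le\mathbb E_a[\pi_aB]=\pi B .\end{aligned}$$
Since $33\lambda<800s/\gamma$, Proposition 1(c) completes the proof. ∎

We can now prove Theorem 1. Take $a$ in (2) to be the mean of $\pi$, and average over $\pi$. This gives (10) with $s=1/\sigma^2$, so Lemma 5 proves the first assertion.

For the second assertion, put $\eta=1-\sqrt{1-\gamma}\le\gamma$ and $h_a(y)=a+\eta(y-a)$. Its risk is
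$$(1-\gamma)\|a-g\|^2+\eta^2n\sigma^2 .$$
Hence the constant benchmark $B=\eta^2n\sigma^2/\gamma\le\gamma n\sigma^2$ admits a $\gamma$-step on $\mathbb R^n$. The minimax risk on $\mathbb R^n$ at variance $v$ is $nv$, so this benchmark is not attainable when $v>\gamma\sigma^2$. ∎

### A.2 Proof of Theorem 2

**(i) implies (ii).** Let $h$ attain $B$. Draw $z_1\sim N(a,\sigma^2I)$ and then $z_2\sim N(h(z_1),\sigma^2I)$. By the chain rule, the divergence of $N(g,\sigma^2I)^{\otimes2}$ from the law of $(z_1,z_2)$ is
$$\frac{\|g-a\|^2+\mathbb E_g\|h-g\|^2}{2\sigma^2}.$$
Let $Q_a$ be the density of $(z_1+z_2)/2$, and apply data processing.

**(ii) implies (iii).** Fix $a$. Let $p_g$ be the density of $N(g,\frac{\sigma^2}2I)$, and define
$$k_g=e^{-\|g-a\|^2/\sigma^2}\,\frac{p_g}{p_a},\qquad\omega_g=\exp\left(-\frac{B(g)+3\|g-a\|^2}{4\sigma^2}\right).$$
In $L^2(p_a)$ we have $\langle k_g,k_{g'}\rangle=e^{-\|g-g'\|^2/\sigma^2}$. Thus (3) states that
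$$\sum_ic_i\omega_{g_i}\le\Big\|\sum_ic_ik_{g_i}\Big\|_{L^2(p_a)}.\tag{11}$$
For $\phi\in L^2(p_a)$, the inequality $\langle\phi,k_g\rangle\ge\omega_g$ is the same as
$$\int\phi\,p_g\ge\exp\left(\frac{\|g-a\|^2-B(g)}{4\sigma^2}\right).\tag{12}$$

The function $\phi=\sqrt{Q_a/p_a}$ has norm one, and (ii) gives
$$\int p_g\ln\phi=\frac12\left(\frac{\|g-a\|^2}{\sigma^2}-\mathrm{KL}(p_g\|Q_a)\right)\ge\frac{\|g-a\|^2-B(g)}{4\sigma^2}.$$
Jensen's inequality gives (12), and Cauchy–Schwarz then gives (11).

**(iii) implies (iv).** We first pass from second moments to divergences by reverse hypercontractivity. A comparison of this kind for testing problems appears in [24].

Fix a finitely supported $\pi$ on $\Theta$, and let $a$ be its mean. By (11), every point in the convex hull of $\{k_g/\omega_g:g\in\operatorname{supp}\pi\}$ has norm at least one. Let $z$ be the point of smallest norm, and put $\phi=z/\|z\|$. Then $\langle\phi,k_g/\omega_g\rangle\ge\|z\|\ge1$, so (12) holds on the support of $\pi$.

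Put $s=4/\sigma^2$, and apply Proposition 1(b) with $v=1/s$ and $\psi=\phi^2$. When $u\sim N(g,I/s)$, the vector $u+\zeta$ has density $p_g$. Therefore
$$\mathbb E_{u\sim N(a,I/s)}T\psi(u)=1,\qquad\mathbb E_{u\sim N(g,I/s)}\ln T\psi(u)\ge\frac{\|g-a\|^2-B(g)}{2\sigma^2}.$$
The positive part of $\ln T\psi$ is integrable by the first identity and the entropy inequality. Averaging over $\pi$, and using the entropy inequality and Proposition 1(a), we get
$$\frac{V_\pi-\pi B}{2\sigma^2}\le D_\pi(s)\le\frac s2F_\pi(s)=\frac{2F_\pi(s)}{\sigma^2}.$$
This is (10) with $\gamma=1/4$. By Lemma 5, some estimator $h$ attains $B$ at precision $t=12800/\sigma^2$.

It remains to obtain the exponential moment. Put $\alpha=1/\sigma^2$. Since $2t+16\alpha\le C/\sigma^2$, we can form independent observations $y'$ and $y$ of precisions $2t$ and $16\alpha$. Given $y'$, let $\mu$ be the law of $h(y'+\zeta)$ with $\zeta\sim N(0,I/(2t))$. Let $\hat f$ be the estimator of Lemma 1 for this $\mu$.

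Fix $g\in\Theta$, and now put $\psi(x)=e^{-\alpha\|h(x)-g\|^2}$. Then $Z(\alpha)=T\psi(y')$ and $Z(2\alpha)\ge Z(\alpha)^2$. The vector $y'+\zeta$ has precision $t$. Lemma 1 and the second inequality of Proposition 1(b) give
$$\mathbb E_g\,e^{\alpha\|\hat f-g\|^2}\le\mathbb E\frac1{T\psi(y')}\le\exp\left(\alpha\,\mathbb E\|h(y'+\zeta)-g\|^2\right)\le e^{\alpha B(g)}.\qquad∎$$

### A.3 Proof of Theorem 3

Replacing $B$ by $B+r$ multiplies the left side of (3) by $e^{-r/(2\sigma^2)}$. Hence $B+r$ satisfies (iii) exactly when $r\ge\Gamma(B,\sigma^2)$.

Every real $r>\mathrm{Reg}(B,\sigma^2)$ makes $B+r$ attainable at variance $\sigma^2$. Theorem 2 then gives $\Gamma(B,\sigma^2)\le r$, which proves the second inequality.

Taking a single point in (3) shows that $\Gamma(B,\sigma^2)>-\infty$, and the first inequality is trivial if this quantity is $+\infty$. Otherwise $B+\Gamma(B,\sigma^2)$ satisfies (iii), so it is attainable at variance $\sigma^2/C$. ∎
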